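# On the Attainable Learning Curves of the Nearest Neighbor Classifier

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a smooth two-class problem in Euclidean $n$-space, the $m$-sample risk $R_m$ of the nearest neighbor classifier is known to have a complete asymptotic expansion in powers of $m^{-1/n}$. The inverse question, of which learning curves actually occur, is answered here up to exponentially small terms. They are exactly the curves**

$$R_m=R_\infty+m\int_0^1(1-s)^{m-1}\Phi(s^{2/n})\,ds+O(e^{-cm}),$$

**where $\Phi$ is any infinitely differentiable function with $\Phi(0)=0$. Each of them can be obtained from any smooth problem by a uniformly small change of the densities inside an arbitrarily small ball. Thus the even-indexed coefficients of the expansion are unconstrained, and in every dimension there are problems with overlapping classes and convex support whose risk converges exponentially fast. Apart from finitely many elements, a set of sample sizes is the set of turning points of a nontrivial learning curve if and only if its reciprocals have a finite sum.**

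***Index Terms*—Nearest neighbor classifier, learning curve, curse of dimensionality, positive definite function, Müntz condition.**

## I. Introduction

The risk $R_m$ of the nearest neighbor classifier tends to a limit $R_\infty$ that is at most twice the Bayes risk [1]. Cover [2] found that the approach can be arbitrarily slow, but that $R_m-R_\infty=O(m^{-2})$ for smooth problems on the line. Fukunaga and Hummels [3] argued heuristically for the rate $m^{-2/n}$ in dimension $n$. Psaltis, Snapp, and Venkatesh [4] then proved, for a family of smooth problems, that

$$R_m\sim R_\infty+\sum_{k=2}^\infty c_km^{-k/n}\qquad(m\to\infty).\tag{1}$$

Snapp and Venkatesh [5] extended (1) to several neighbors and other metrics. Viel, Truquet, and Yamane [6] have given second-order bias estimates for related matching estimators under weak conditions on the support.

These results start from a distribution and compute its coefficients. The curse of dimensionality is deduced in [4] on the proviso that some $c_k$ is nonzero, and the tables there show that the coefficients are not all independent: $c_3=-3c_2$ when $n=1$. This suggests reversing the problem: *Which series (1), and more generally which learning curves, come from smooth classification problems?*

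Little seems to be known. The nearest neighbor risk can increase with $m$ [7, Problem 6.14], and irregular curves have been constructed for other learning rules (see the survey [8]). Chen *et al.* [9] prescribe finitely many ascents and descents for linear regression, as a function of the number of features. We know of no converse to (1), nor of a nontrivial problem with connected support whose coefficients all vanish.

Our main result describes the attainable curves up to an exponentially small error, which is much finer than the accuracy of (1). It determines all relations among the $c_k$, the fastest possible convergence, and the possible patterns of oscillation.

The proof alters the densities on small disjoint patches. Where the mixture density is constant, a patch contributes an autocorrelation, and a classical factorization [10], [11] supplies any positive definite contribution exactly. The main work is to construct one smooth patch of nonconstant density whose contribution has the *opposite* sign at all high frequencies. Its Fourier transform must also decay more slowly than a given rapidly decreasing function, a device familiar from Dixmier and Malliavin [12].

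Section II fixes the setting, and Section III states the results. The proofs occupy Section IV, and examples follow in Section V.

*On Notation:* We write $B(\rho,x)$ for the ball of radius $\rho$ at $x$, and $V$ for the volume of the unit ball. The random vector $\Omega$ is uniform on the unit sphere ($\Omega=\pm1$ if $n=1$), and

$$M_g(\rho,x)=\mathbf E\,g(x+\rho\Omega).$$

The Fourier transform is $\hat g(\xi)=\int_{\mathbb R^n} g(x)e^{-ix\cdot\xi}dx$. An even function of $r$ is identified with a radial function on $\mathbb R^n$, and its transform is written as a function of $\lambda=|\xi|$.

"Smooth" means $C^\infty$. A smooth even function of $r$ is a smooth function of $r^2$ [13], and each of its derivatives as a function on $\mathbb R^n$ is bounded in terms of finitely many derivatives in $r$. We fix a smooth even $\chi$, supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$.

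## II. Nearest Neighbor Classifier

Two classes have priors $0<P_1,P_2<1$ and densities $f_1,f_2$ on $\mathbb R^n$. The problem is equally well specified by

$$f=P_1f_1+P_2f_2,\qquad q=P_1f_1-P_2f_2,$$

where $|q|\le f$ and $\int f=1$. Put $u=q/f$. The problem is *nontrivial* if $f_1$ and $f_2$ differ on a set of positive measure. A test point receives the label of the closest of $m$ independent labeled points, and $R_m$ is the probability that this label is wrong.

### A. Finite Sample Risk

Let $\psi(\rho,x)=\int_{B(\rho,x)}f$. For independent labeled points $(X,\theta)$ and $(X',\theta')$, the variable $U=\psi(|X'-X|,X)$ is uniform on $[0,1]$. Define the *profile* of the problem by

$$\phi(s)=\mathbf P[\theta\ne\theta'\mid U=s].$$

Given these two points, $m-1$ further points all lie farther from $X$ than $X'$ does with probability $(1-U)^{m-1}$. The integral representation of [4] therefore takes the form

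$$R_m=m\int_0^1(1-s)^{m-1}\phi(s)\,ds.\tag{2}$$

Coding the labels as $\pm1$ and averaging their product over $\{U\le s\}$ gives

$$\int_0^s(1-2\phi)=\int q(x)\int_{B(\rho,x)}q(y)\,dy\,dx,\qquad\text{where }\psi(\rho,x)=s.\tag{3}$$

### B. Infinite Sample Limit

Without any smoothness assumption, $R_\infty=\frac12(1-\mathbf E\,u(X)^2)$ [7, Ch. 5]. Also $R_1=\frac12(1-(\mathbf E\,u(X))^2)$. Hence every nontrivial problem satisfies

$$R_1-R_\infty=\tfrac12\operatorname{Var}u(X)>0.\tag{4}$$

## III. Attainable Learning Curves

We call a problem *smooth* if it satisfies the following $C^\infty$ version of the hypotheses of [4].

*Hypotheses:*

H1. The class-conditional distributions have densities $f_1,f_2$.

H2. The support $\mathscr S$ of the mixture distribution is compact, and $f$ is bounded away from zero on $\mathscr S$.

H3. On $\mathscr S$, each $f_j$ agrees with a smooth function on $\mathbb R^n$.

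H4. For some $t_0>0$, we have $f_1f_2=0$ at every point of $\mathscr S$ within distance $t_0$ of $\partial\mathscr S$.

*Example:* Let $f$ be uniform on a ball, and let the posterior probability of class 1 be a smooth bump supported in its interior. ■

*Theorem 1:* Fix $n\ge1$.

(a) For every smooth problem there are $c>0$ and $\Phi\in C^\infty[0,1]$, with $\Phi(0)=0$, such that

$$R_m=R_\infty+m\int_0^1(1-s)^{m-1}\Phi(s^{2/n})\,ds+O(e^{-cm}).\tag{5}$$

Any two such functions $\Phi$ agree near $0$.

(b) Conversely, let $\Phi\in C^\infty[0,1]$ be real with $\Phi(0)=0$. Take any smooth problem, any open ball $\mathscr O\subset\mathscr S$, and any $\epsilon_0>0$. The functions $P_1f_1$ and $P_2f_2$ can be changed, only inside $\mathscr O$ and nowhere by more than $\epsilon_0$, so that the new problem is smooth and satisfies (5) for some $c>0$.

*Corollary 1:* A real sequence $(c_k)_{k\ge2}$ occurs in (1) for a smooth problem if and only if, for some real $b_1,b_2,\ldots$,

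$$\sum_{k\ge2}c_km^{-k/n}=\sum_{j\ge1}b_j\frac{\Gamma(m+1)}{\Gamma(m+1+2j/n)}\tag{6}$$

as formal series in $m^{-1/n}$. In particular, $c_2,c_4,c_6,\ldots$ may be prescribed arbitrarily. They determine the odd-indexed coefficients by linear relations depending only on $n$.

*Corollary 2:* In every dimension there is a nontrivial smooth problem, supported on a ball and with positive Bayes risk, for which $R_m-R_\infty=O(e^{-cm})$ with some $c>0$. No nontrivial problem satisfying H1 obeys this estimate for every $c$.

Call $m\ge2$ a *turning point* if $(R_m-R_{m-1})(R_{m+1}-R_m)\le0$.

*Theorem 2:* Fix $n\ge1$. For every nontrivial problem satisfying H1, the set $\mathscr M$ of turning points obeys

$$\sum_{m\in\mathscr M}\frac1m<\infty.\tag{7}$$

Conversely, every set of positive integers obeying (7) differs in finitely many elements from the set of turning points of a smooth problem.

*Remarks:* From some sample size on, a learning curve can thus reverse direction exactly at the squares. It cannot do so at the primes. In Corollary 2 the connected support matters, since exponential convergence is immediate when the classes lie a positive distance apart.

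## IV. Analysis

We first prove Theorem 1(a), and then construct the patches needed for Theorem 1(b). The remaining results follow by one-variable arguments.

### A. Technical Lemmas

We use the Boas–Kac–Krein theorem [10]: a continuous positive definite function on $\mathbb R$ that vanishes outside $(-1,1)$ is the autocorrelation of an $L^2$ function supported in $[-\frac12,\frac12]$. The following consequence is a version of a result of Rudin [11]. Write

$$A_{h,v}(r)=\int h(x)M_v(r,x)\,dx.$$

*Lemma 1:* Let $Q$ be smooth, radial, and supported in the unit ball, with $\hat Q\ge0$. Then $Q=\sum_{j=1}^{2n+2}A_{v_j,v_j}$, where the $v_j$ are real, smooth, supported in the unit ball, and bounded by $\int_{\mathbb R^n}\hat Q^{1/2}$.

*Proof:* Apply the quoted theorem to $\int Q\,dx_2\cdots dx_n$. It gives $\hat Q(\lambda)=|b(\lambda)|^2$, with $b$ entire and $|b(z)|\le Ce^{|\operatorname{Im}z|/2}$. Since $\hat Q$ is even, the even and odd parts of $b$ satisfy $|b_e|^2+|b_o|^2=\hat Q$ on the real line. Put

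$$w_0(\xi)=b_e(|\xi|),\qquad w_j(\xi)=\xi_j\,b_o(|\xi|)/|\xi|\quad(1\le j\le n).$$

These extend to entire functions on $\mathbb C^n$. They are bounded by $C(1+|\xi|)e^{|\operatorname{Im}\xi|/2}$, because $z^2=\sum\xi_j^2$ implies $|\operatorname{Im}z|\le|\operatorname{Im}\xi|$. By the Paley–Wiener–Schwartz theorem, their inverse transforms are supported in the unit ball.

On $\mathbb R^n$ we have $\sum|w_j|^2=\hat Q$. The inverse transforms are therefore smooth, obey the stated bound, and have autocorrelations summing to $Q$. Take their real and imaginary parts as the $v_j$, and average over spheres. ■

*Lemma 2:* If $g$ is real, bounded, and measurable, $0<b<1$, and $\int_0^1x^mg(x)\,dx=O(b^m)$, then $g=0$ a.e. on $(b,1)$.

*Proof:* The Laurent series at infinity of $\int_0^1g(x)(z-x)^{-1}dx$ converges for $|z|>b$. The function thus has no jump across $(b,1)$, and Stieltjes inversion gives the claim. ■

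### B. Local Form of the Profile

Consider a smooth problem and put $s=Vr^n$. By compactness, the radii in (3) tend to zero with $s$, uniformly on $\mathscr S$. Let $\mathscr S'$ consist of the points of $\mathscr S$ at distance at least $t_0/2$ from the boundary.

The function $u$ is uniformly continuous on $\mathscr S$ and equals $\pm1$ near the boundary. For $x\in\mathscr S\setminus\mathscr S'$ and small $s$, it is therefore constant on $B(\rho,x)\cap\mathscr S$, and the inner integral in (3) is $u(x)s$.

For $x\in\mathscr S'$, the radius $\rho=\rho(r,x)$ solves

$$\rho\left(\frac1V\int_{|y|\le1}f(x+\rho y)\,dy\right)^{1/n}=r.\tag{8}$$

By the implicit function theorem, it is smooth in $(r,x)$ and odd in $r$. Differentiating (3) in $s$ gives, for small $r$,

$$1-2\phi(Vr^n)=\int_{\mathscr S'}q(x)\frac{M_q(\rho,x)}{M_f(\rho,x)}\,dx+\int_{\mathscr S\setminus\mathscr S'}f.\tag{9}$$

The right side is smooth and even in $r$, and equals $1-2R_\infty$ at $r=0$. Hence, for some $\Phi$ as in Theorem 1 and some $s_0>0$,

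$$\phi(s)=R_\infty+\Phi(s^{2/n})\qquad(0\le s\le s_0).\tag{10}$$

The range $s>s_0$ contributes $O((1-s_0)^m)$ to the integrals in (2) and (5), so (10) implies (5). Lemma 2 gives uniqueness near $0$. This proves Theorem 1(a).

### C. Patches

Fix $a$ and $\epsilon$ with $0<|a|<1$ and $0<\epsilon\le(1-|a|)/4$. Constants may depend on $n$, $a$, and $\epsilon$.

A *patch* is a pair $(h,v)$ of real functions in $C_c^\infty(\mathbb R^n)$ with $|h|,|v|\le\epsilon$. It replaces the constant background $f=1$, $q=a$ by

$$f=1+h,\qquad q=af+v.$$

Note that $|q|<f$. The patch is *balanced* if $\int h=0$. Equation (8) now defines $\rho$ for all $(r,x)$, with $\frac45|r|\le|\rho|\le\frac43|r|$. Set

$$K[h,v](r,x)=q(x)\frac{M_v(\rho,x)}{M_f(\rho,x)},\qquad J[h,v](r)=\int K[h,v](r,x)\,dx.$$

The function $J$ is smooth and even. Since $M_q/M_f=a+M_v/M_f$, inserting a balanced patch into an open region of constant background changes (9), for small $r$, by $J$ plus a constant. Accordingly, we say that a balanced patch *realizes* $F$ if $J-F$ is constant near $r=0$.

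Translating a patch leaves $J$ unchanged. Three further properties follow from the definition.

(P1) For a sum of finitely many patches with disjoint supports, $J$ is additive near $r=0$.

(P2) $J[h(\ell\,\cdot),v(\ell\,\cdot)](r)=\ell^{-n}J[h,v](\ell r)$ for $\ell>0$.

(P3) $J[0,v]=a\int v+A_{v,v}$.

To describe the effect of $h$, put

$$T=\max\{2\Omega_1,0\},\qquad(\mathscr DA)(r)=\mathbf E[T^nA(Tr)].$$

For $z\ne0$ and $r>0$, rotational symmetry gives

$$\mathbf P[|z-r\Omega|\le r]=\mathbf P[|z|\le rT].\tag{11}$$

Integration over $z$ shows that $\mathbf ET^n=1$. The moments of $\Omega_1$ give $\mathbf ET^{p+2}/\mathbf ET^p=4(p+1)/(p+n)$. Hence

$$\mathbf ET^{n+2j}\ge2+2/n\qquad(j\ge1).\tag{12}$$

*Lemma 3:* The function $J[\delta h,v]$ is the sum of a part linear in $v$ and a part quadratic in $v$. As $\delta\to0$, these are respectively

$$a\int v+a\delta\,(A_{h,v}-\mathscr DA_{h,v})+O(\delta^2)\qquad\text{and}\qquad A_{v,v}+O(\delta),$$

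locally uniformly in $r$, with all derivatives. In particular,

$$J[\delta h,\tfrac a2\delta h]=\frac{a^2\delta}2\int h-\frac{a^2\delta^2}4(2\mathscr D-3)A_{h,h}+O(\delta^3).\tag{13}$$

*Proof:* All quantities are smooth in $(\delta,r)$, so it suffices to compute Taylor coefficients for $r>0$. Write $N_g(\rho,x)=\int_{B(\rho,x)}g$. Then $V\rho^n+\delta N_h(\rho,x)=s$ and $M_v/M_f=\partial_s[N_v(\rho,x)]$. At $\delta=0$,

$$\partial_\delta[N_v(\rho,x)]=-N_h(r,x)M_v(r,x).$$

By (11),

$$\int N_h(r,x)M_v(r,x)\,dx=\mathbf E\int_{|z|\le rT}A_{h,v}(|z|)\,dz,$$

whose derivative in $s$ is $\mathscr DA_{h,v}(r)$. Therefore

$$\int \frac{M_v}{M_f}\,dx=\int v-\delta\,\mathscr DA_{h,v}+O(\delta^2).$$

Substituting $q=a+a\delta h+v$ in the definition of $J$ completes the proof. ■

*Lemma 4:* For every real, smooth, even $F$ and every $p\ge1$, some balanced patch satisfies $J-F=\text{const}+O(r^{2p+2})$.

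*Proof:* Fix a nonzero $h\in C_c^\infty$ with $\int h=0$. By the Taylor expansion of spherical means, the coefficient of $r^{2j}$ in $A_{h,v}$ is a positive multiple of $\int v\,\nabla^{2j}h$. The operator $1-\mathscr D$ multiplies it by $1-\mathbf ET^{n+2j}$, which is nonzero by (12).

The functions $\nabla^2h,\ldots,\nabla^{2p}h$ are linearly independent, as their Fourier transforms show. Let $v$ range over their span, and map $v$ to the coefficients of $r^2,\ldots,r^{2p}$ in $J[\delta h,v]$. By Lemma 3, for a small fixed $\delta>0$ this map has an invertible derivative at $v=0$. Its image on small $v$ therefore contains a neighborhood of $0\in\mathbb R^p$. Every vector is a positive integer multiple of one in this neighborhood, so (P1) finishes the proof. ■

### D. A Patch of the Opposite Sign

We shall apply (13) to functions with structure at every scale near the origin. The next lemma controls the remainder one scale at a time.

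*Lemma 5:* Let $\beta(r,x)$ be smooth, even in $r$, radial in $x$, and supported in $\frac12\le|(r,x)|\le2$. Let $h\in C_c^\infty$ be real and radial, with

$$|(y\cdot\nabla)^ph(y)|\le C_p\qquad(|y|\le8,\ p\ge0).$$

Suppose that $0<\delta_0\le1$ and $|\delta_0h|\le\epsilon$. Then every derivative of

$$I(\delta,r)=\int\beta(r,x)\,K[\delta h,\tfrac a2\delta h](r,x)\,dx,\qquad|\delta|\le\delta_0,$$

has a bound that depends on $h$ and $\delta_0$ only through the constants $C_p$.

*Proof:* Only values of $h$ on $|y|\le8$ enter. By a partition of unity, we may suppose that $\beta$ is supported in one of the following three regions. In the last two we take $r>0$, by evenness.

*Case 1: $|r|<|x|/2$.* The ball of radius $|\rho|$ at $x$ stays a fixed distance from the origin, so all derivatives of $h$ are bounded on it. Implicit differentiation of (8) bounds all derivatives of the integrand.

*Case 2: $|x|<r/2$.* Now the boundary sphere stays a fixed distance from the origin. Thus $M_h$ and $\partial_\rho\psi=nV\rho^{n-1}M_f$ have bounded derivatives in $(\rho,\delta)$, and $\partial_\rho\psi$ is bounded below. Both $\psi$ and $q(x)$ are affine in $\delta$ with bounded coefficients. Implicit differentiation of $\psi=Vr^n$ at fixed $x$ suffices.

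*Case 3: $r/3<|x|<3r$.* Here the sphere may pass through the origin. The integrand depends on $x$ only through $t=|x|$, and both $t$ and $\rho$ are bounded above and below. We integrate instead over $\tau=\rho-t$, the signed distance from the origin to the sphere.

Let $e_1$ be the first basis vector, and put $\tilde\psi(t,\tau)=\psi(t+\tau,te_1)$. Then

$$\partial_t\tilde\psi=nV\rho^{n-1}\mathbf E[(1+\Omega_1)f(te_1+\rho\Omega)],\qquad\partial_\tau\tilde\psi=nV\rho^{n-1}\mathbf Ef(te_1+\rho\Omega).$$

Both are bounded above and below by positive constants. Moreover,

$$Z:=|te_1+\rho\Omega|^2=\tau^2+2t(t+\tau)(1+\Omega_1)$$

satisfies $|\partial_t^pZ|\le CZ$ at fixed $\tau$. By hypothesis, $h(te_1+\rho\Omega)$ is a function of $\log Z$ with bounded derivatives. (If $Z=0$, then $Z$ does not vary with $t$.) Consequently $\tilde\psi$, $\partial_\tau\tilde\psi$, $M_h$, and $M_f$ have bounded derivatives of every order in $(t,\delta)$ at fixed $\tau$. So does $q(te_1)$.

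The equation $\tilde\psi=Vr^n$ therefore defines $t=t(\tau,r,\delta)$, strictly decreasing in $\tau$, with bounded derivatives in $(r,\delta)$. We obtain

$$I=nV\int\beta K\,t^{n-1}\,\frac{\partial_\tau\tilde\psi}{\partial_t\tilde\psi}\,d\tau.$$

The range of $\tau$ is bounded, and $\beta$ vanishes near its endpoints. Differentiating under the integral sign proves the claim. ■

A *schedule* is a sequence with $L_1\ge1$ and $L_{j+1}\ge2L_j$. Fix a smooth nondecreasing $\zeta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For each schedule define

$$\kappa(L)=1+\sum_{j\ge1}\zeta(L/L_j),\qquad\mu(t)=\exp\left(-\int_0^{\log(1/t)}\kappa\right),$$

$$H(y)=\epsilon\,\chi(|y|)\,|y|^{i}\mu(|y|),\qquad H(0)=0.$$

Thus $H$ resembles a complex power of $|y|$ whose exponent grows slowly as $y\to0$.

For $L\ge0$ and $p\ge1$ we have $1\le\kappa(L)\le1+L$ and $|\kappa^{(p)}(L)|\le C_p(1+L)^{-p}$, uniformly over schedules. Since $\mu(t)\le t$, powers of $\log(1/t)$ are absorbed by $\mu^{-1/6}$ on $(0,1]$. Hence, again uniformly,

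$$|(y\cdot\nabla)^pH(y)|\le C_p\min\{1,\mu(|y|)\}^{5/6}\qquad(p\ge0).\tag{14}$$

Monotonicity of $\kappa$ gives

$$\mu(t/\lambda)\le t^k\mu(1/\lambda)\quad(t>0),\qquad\text{where }k=\kappa(\log\lambda).\tag{15}$$

In particular, $\mu(1/\lambda)\ge\lambda^{-k}$. As $\kappa\to\infty$, the function $\mu$ vanishes to infinite order at $0$, so (14) shows that $H$ is smooth.

Let $h$ run through the four functions $\pm\operatorname{Re}H$ and $\pm\operatorname{Im}H$, and put

$$G=-\chi\sum_hJ[h,\tfrac a2h].$$

Disjoint translates of these four patches form a balanced patch that realizes $-G$. Their kernels are uniformly bounded, and vanish when $|r|\le1$ and $|x|>7/3$. Hence $|\hat G|\le C_*$ for a constant independent of the schedule.

*Lemma 6:* For each integer $k_0\ge1$ there are $\Lambda(k_0)\geq 1$ and $\gamma(k_0)>0$, independent of the schedule, such that

$$\hat G(\lambda)\ge\gamma(k_0)\lambda^{-2n-2k_0}\qquad\text{whenever }\lambda\ge\Lambda(k_0)\text{ and }\kappa(\log\lambda)\le k_0.$$

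*Proof:* Write $k=\kappa(\log\lambda)$ and $w=\lambda^{-2n}\mu(1/\lambda)^2\ge\lambda^{-2n-2k_0}$. All estimates as $\lambda\to\infty$ are uniform over schedules with $k\le k_0$.

Let $A=H*\bar H$. Since $H$ is radial, $A$ is the sum of the autocorrelations of $\operatorname{Re}H$ and $\operatorname{Im}H$, and $\hat A=|\hat H|^2$. Let $\mathscr E_h$ be the remainder in (13) at $\delta=1$. The terms linear in $h$ cancel, so

$$G=\frac{a^2}2(2\mathscr D-3)A-\frac{a^2}2(1-\chi)(2\mathscr D-3)A-\sum_h\chi\mathscr E_h.\tag{16}$$

We estimate the transforms of these three terms in turn.

*Main Contribution:* Away from $\xi=0$, the transform of $|y|^z$ is $\sigma(z)|\xi|^{-n-z}$, where [14]

$$\sigma(z)=2^{z+n}\pi^{n/2}\frac{\Gamma((z+n)/2)}{\Gamma(-z/2)}.$$

The numbers $|\sigma(k+i)|$, $1\le k\le k_0$, are bounded away from zero. This is the purpose of the factor $|y|^i$ in $H$. Consider

$$H_\lambda(y)=\chi(|y|/\lambda)\,|y|^i\,\frac{\mu(|y|/\lambda)}{\mu(1/\lambda)}.$$

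By (15), $|H_\lambda|\le|y|^k$. Since $\kappa'(L)=O(1/L)$, the difference $H_\lambda-|y|^{k+i}$ tends to zero in $L^1$ on every ball.

On $|y|\ge1$, the derivatives of order $p$ of both functions are $O(|y|^{k_0-p})$. Multiply either function by $1-\chi(|y|/b)$, with $b\ge2$, and apply $\nabla^{2p}$ with $2p\ge k_0+n+1$. The result has $L^1$ norm $O(1/b)$. These outer parts thus have transforms $O(1/b)$ on $\frac12\le|\xi|\le1$. Letting $\lambda\to\infty$ and then $b\to\infty$, we find

$$|\hat H(\lambda t)|^2=\epsilon^2w\,|\hat H_\lambda(t)|^2=\epsilon^2w\left(|\sigma(k+i)|^2t^{-2n-2k}+o(1)\right),$$

uniformly for $\frac12\le t\le1$.

Now $\widehat{\mathscr DA}(\lambda)=\mathbf E[\,|\hat H(\lambda/T)|^2;\,T>0]$. We retain only $1\le T\le2$. By (12),

$$\mathbf E[T^{2n+2k};\,T\ge1]\ge\mathbf ET^{n+2}-\mathbf P[T>0]\ge\frac32+\frac2n.$$

It follows that

$$2\widehat{\mathscr DA}(\lambda)-3\hat A(\lambda)\ge\epsilon^2w\left(\frac4n|\sigma(k+i)|^2+o(1)\right).\tag{17}$$

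*Cutoff Contribution:* The operator $\Theta=y\cdot\nabla$ satisfies

$$\Theta(g_1*g_2)=(\Theta g_1)*g_2+g_1*(\Theta g_2)+n\,g_1*g_2.$$

By (14), each $\Theta^pA$ is therefore uniformly bounded. As $A$ vanishes for $r>2$,

$$|\Theta^p\mathscr DA(r)|\le C_p\,\mathbf E[T^n;\,T\le2/r]\le C_p'r^{-n-1}\qquad(r\ge\tfrac12),$$

where we used $\mathbf P[0<T\le t]\le Ct$. Each derivative of the second term in (16) is thus uniformly bounded in $L^1$. Its transform is $O(\lambda^{-p})$ for every $p$, and hence $o(w)$.

*Remainder Contribution:* Choose $\beta$ as in Lemma 5 with $\sum_{l\in\mathbb Z}\beta(2^lr,2^lx)=1$ off the origin. For $|r|\le1$, only indices $l\ge-2$ meet the support of the kernel. Put

$$\delta_l=\min\{1,\mu(2^{3-l})\}^{5/6},\qquad h_l(y)=h(2^{-l}y)/\delta_l.$$

By (14), Lemma 5 applies to $h_l$ with $\delta_0=\delta_l$, uniformly in $l$. Insert the partition of unity into the integral defining $J$, rescale each piece, and apply Taylor's theorem in $\delta$. This gives

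$$\chi(r)\mathscr E_h(r)=\sum_{l\ge-2}2^{-ln}E_l(2^lr).$$

Here $E_l$ is $\chi(2^{-l}r)$ times the remainder after the second-order Taylor polynomial of $I$, evaluated at $\delta_l$. It is even and supported in $[-2,2]$, and each of its derivatives is $O(\delta_l^3)$. Hence $|\hat E_l(t)|\le C_p\delta_l^3(1+t)^{-p}$.

With $t_l=2^{-l}\lambda$, inequality (15) gives $\delta_l^3\le(8t_l)^{5k/2}\mu(1/\lambda)^{5/2}$. Consequently

$$|\widehat{\chi\mathscr E_h}(\lambda)|\le C\lambda^{-2n}\mu(1/\lambda)^{5/2}\sum_l\frac{t_l^{2n+5k/2}}{(1+t_l)^p}.$$

For $p=2n+3k_0$ the dyadic sum is uniformly bounded. The right side is then $O(w\,\mu(1/\lambda)^{1/2})=O(w\lambda^{-1/2})$.

Both error terms are $o(w)$, so (17) proves the lemma. ■

### E. Exact Realization

*Lemma 7:* Every real, smooth, even function $F$ is realized by a patch supported in any prescribed open ball.

*Proof:* We may assume $F(0)=0$. Since $F$ is even, the functions $F_\ell(r)=\ell F(r/\ell)$ tend to zero on $[-1,1]$, with all derivatives, as the integer $\ell\to\infty$. We first realize $F_\ell$ by a patch whose diameter is bounded independently of $\ell$.

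*Low Frequencies:* Choose a smooth radial $\Pi$, supported in the unit ball, with $\hat\Pi\ge0$ everywhere and $\hat\Pi\ge C_*+1$ on $[0,\Lambda(1)]$. A large multiple of the autocorrelation of a narrow bump will do.

Put $d=2n+2$. Since $\kappa=1$ up to $L_1$, Lemma 6 supplies $\gamma_0>0$ such that, for every schedule,

$$\hat G(\lambda)+\hat\Pi(\lambda)\ge2\gamma_0(1+\lambda)^{-d}\qquad(0\le\lambda\le e^{L_1}).\tag{18}$$

By Lemma 4, some patch realizes a smooth even function $J_1$ with $\Pi+J_1=O(r^{d+2})$. The function $Y=\chi(r/b)(\Pi+J_1)$ tends to zero in $C^d(\mathbb R^n)$ as $b\to0$. Fix $b<1$ so small, and $\ell_0$ so large, that

$$W(\lambda):=|\hat Y(\lambda)|+\sup_{\ell\ge\ell_0}|\widehat{\chi F_\ell}(\lambda)|\le2\gamma_0(1+\lambda)^{-d}.\tag{19}$$

The function $W$ decreases faster than every power of $\lambda$. None of these choices depends on the schedule.

*High Frequencies:* Now choose the schedule to grow so fast that, for each $j\ge1$, we have $e^{L_j}\ge\Lambda(j+1)$ and

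$$W(\lambda)\le\gamma(j+1)\,\lambda^{-2n-2(j+1)}\qquad(\lambda\ge e^{L_j}).$$

On $[e^{L_j},e^{L_{j+1}}]$ we have $\kappa(\log\lambda)\le j+1$, so Lemma 6 gives $\hat G\ge W$ there. Together with (18) and (19), this shows that $\hat G+\hat\Pi\ge W$ at every frequency.

*Factorization:* For $\ell\ge\ell_0$, the function

$$Q_\ell=G+\Pi-Y+\chi F_\ell$$

is smooth, radial, and supported in the unit ball, and $0\le\hat Q_\ell\le2(\hat G+\hat\Pi)$. Lemma 1 writes it as $\sum A_{v_j,v_j}$ with $|v_j|\le N\epsilon$, for an integer $N$ independent of $\ell$. By (P1) and (P3), $Q_\ell$ is realized by taking $N^2$ disjoint copies of each patch $(0,v_j/N)$.

Adjoin the patches realizing $-G$ and $J_1$. Near zero, $Q_\ell-G+J_1=F_\ell$. We have thus realized $F_\ell$ within a ball whose radius $r_0$ does not depend on $\ell$.

*Packing:* By (P2), shrinking this patch by the factor $\ell$ realizes $\ell^{1-n}F$ within a ball of radius $r_0/\ell$. A prescribed ball contains on the order of $\ell^n$ disjoint balls of this radius. For large $\ell$ it therefore accommodates $\ell^{n-1}$ copies, which together realize $F$. ■

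*Proof of Theorem 1(b):* A dilation of the feature space preserves $R_m$, so we may assume that $f=1$ at the center $x_0$ of $\mathscr O$. Choose $a$ close to $u(x_0)$, with $0<|a|<1$. Using a cutoff function, replace $f$ by $1$ and $u$ by $a$ on a small ball $\mathscr O'$ about $x_0$. Restore $\int f=1$ with a bump elsewhere in $\mathscr O$. These changes can be made uniformly as small as desired. They are compactly supported in $\mathscr O$, so the problem remains smooth, possibly with a smaller $t_0$.

Let $\Phi_0$ satisfy (10) for this intermediate problem. Take $\epsilon$ small, and use Lemma 7 to insert into $\mathscr O'$ a patch realizing a function that equals

$$2\Phi_0(V^{2/n}r^2)-2\Phi(V^{2/n}r^2)$$

near zero. By (9), the new profile is a constant plus $\Phi(s^{2/n})$ for small $s$. The constant is the new $R_\infty$, by (9) at $r=0$. Hence (10) holds, and with it (5). ■

### F. Coefficients, Rates, and Turning Points

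*Proof of Corollary 1:* For $\alpha>0$,

$$m\int_0^1(1-s)^{m-1}s^\alpha ds=\Gamma(1+\alpha)\frac{\Gamma(m+1)}{\Gamma(m+1+\alpha)}.$$

Taylor's theorem in (5) gives (6), with $b_j=\Gamma(1+2j/n)\Phi^{(j)}(0)/j!$. By Borel's lemma these derivatives can be prescribed arbitrarily, and Theorem 1(b) applies.

The $j$th gamma ratio in (6) expands as $m^{-2j/n}$ times a series in $1/m$ with constant term $1$. The map $(b_j)\mapsto(c_{2j})$ is therefore triangular with unit diagonal, which gives the last two assertions. ■

*Proof of Corollary 2:* Apply Theorem 1(b), with $\Phi=0$ and small $\epsilon_0$, to the example in Section III. If a problem satisfied the estimate for every $c$, then (2) and Lemma 2 would give $\phi=R_\infty$ a.e. Hence $R_1=R_\infty$, contrary to (4). ■

*Lemma 8:* Let $\Psi$ be holomorphic in $\operatorname{Re}z>0$ and real on the positive axis. Suppose that $z^p\Psi(z)$ is bounded in $\operatorname{Re}z\ge\frac12$ for every $p$. Then some smooth problem has $R_m-R_\infty=\Psi(m)+O(e^{-cm})$, and some smooth problem has $R_m-R_{m+1}=\Psi(m)+O(e^{-cm})$, with $c>0$.

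*Proof:* Laplace inversion along $\operatorname{Re}z=\frac12$ gives $\Psi(m)=\int_0^\infty e^{-mt}g(t)\,dt$, where $g$ is real, smooth on $\mathbb R$, zero for $t\le0$, and $O(e^{t/2})$.

With $s=1-e^{-t}$ and $\varphi(t)=\Phi(s^{2/n})$, the integral term in (5) equals $\int_0^\infty e^{-mt}\varphi'(t)\,dt$. For small $t$, take $\varphi'=g$ in the first case and $\varphi'=g/(1-e^{-t})$ in the second. Either way, $\varphi$ vanishes to infinite order at zero. The corresponding $\Phi$ is therefore smooth, and Theorem 1(b) applies. ■

*Proof of Theorem 2:* Necessity follows the classical complex-variable proof of Müntz's theorem [15, Ch. 15]. Formula (2) defines a holomorphic function $R(z)$ for $\operatorname{Re}z>0$, with $|R(z)|\le|z|/\operatorname{Re}z$. Thus $(R(z)-R(z+1))/z$ is bounded in $\operatorname{Re}z>\frac12$, and by (4) it is not identically zero.

Each turning point $m$ gives a zero in $[m-1,m]$, and each zero serves at most two turning points. The Blaschke condition on the zeros yields (7).

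Conversely, let $\mathscr M$ satisfy (7). Put $a_k=k-\frac12$ and

$$\mathscr B(z)=\prod_{k\in\mathscr M}\frac{a_k-z}{a_k+z},\qquad\Psi(z)=e^{-\sqrt z}\,\mathscr B(z).$$

The product converges and is bounded by $1$ in the right half-plane. For $m\ge2$, we have $\Psi(m-1)\Psi(m)<0$ exactly when $m\in\mathscr M$.

We claim that $|\Psi(m)|=e^{-o(m)}$. The factors with $a_k\ge2m$ contribute at most $4m\sum_{a_k\ge2m}1/a_k=o(m)$ to $-\log|\mathscr B(m)|$. By (7), the number $\nu$ of remaining factors is $o(m)$. Among their zeros, the $j$th nearest to $m$ is at distance at least $j/4$. If $\nu\ge1$, their contribution is therefore at most

$$\log\frac{(12m)^\nu}{\nu!}\le\nu\log\frac{12em}{\nu}=o(m).$$

This proves the claim. Lemma 8 now provides a smooth problem in which $R_m-R_{m+1}$ has the sign of $\Psi(m)$ for all large $m$. ■

## V. Discussion

The following examples are available in every dimension.

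*Example:* (*The Fukunaga–Hummels formula*). A linear $\Phi$ gives

$$R_m=R_\infty+b\,\frac{\Gamma(m+1)}{\Gamma(m+1+2/n)}+O(e^{-cm})$$

with any prescribed real $b$. The approximation of [3] can thus be exponentially accurate. For $b<0$, the risk eventually increases with every additional reference point. ■

*Example:* (*Divergence and hidden terms*). The choice $c_{2j}=(j!)^2$ makes (1) diverge for every $m$. At the other extreme, Lemma 8 gives $R_m-R_\infty\sim\pm e^{-m^\alpha}$ for either sign and any $0<\alpha<1$. All these curves have the same expansion (1), with every $c_k$ zero. ■

*Example:* (*Uniform mixture density*). If $f$ is constant on $\mathscr S$, then (9) and an integration by parts show that $c_2$ is a positive multiple of $\int|\nabla u|^2$. On a ball, every nontrivial smooth problem of this kind has $c_2>0$. The change of mixture density in Theorem 1(b) is therefore necessary. ■

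The construction has limits. The perturbation is small in the supremum norm, but it cannot in general be small in $C^2$, since $c_2$ is continuous in that norm. We obtain no useful bound on the constant $c$ in (5), or on the sample size at which the prescribed behavior begins. Corollary 2 is thus consistent with the curse of dimensionality for typical problems. Theorem 2 does not prescribe the finitely many initial turning points.

## VI. Conclusion

Up to exponentially small terms, the sequences $R_m-R_\infty$ of smooth problems correspond one to one with germs of smooth functions of $s^{2/n}$ vanishing at the origin. The only relations among the coefficients of (1) are those forced by the gamma ratios in (6), and the only asymptotic restriction on turning points is (7). All of this freedom remains when the distribution is fixed outside an arbitrarily small ball.
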